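# Online Nonnegative Matrix Factorization With the Optimal Memory Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*— Online nonnegative matrix factorization (NMF) aims to learn bases from a stream without storing it. However, its usual convergence guarantees do not say how much memory is needed to approach the global optimum. In this paper, we determine the exponent of that memory. Suppose that i.i.d. $m$-dimensional samples of norm at most one are generated exactly by $r$ nonnegative bases, and that the learner may output $\rho r$ bases for a fixed $\rho\ge1$. Up to factors polynomial in $m$ and $\log(1/\epsilon)$, expected cost $\epsilon$ can be reached in one pass with $\epsilon^{-1/\lfloor\rho\rfloor}$ bits, and no smaller exponent is possible with polynomially many samples. Thus, 99% more bases leave the exponent unchanged, whereas twice as many halve it. The upper bound extends to noisy data with one additional basis vector. It is attained by a cascade of buffers whose batch steps may take exponential time. The lower bound is a worst-case bound that holds for every algorithm, in dimension polylogarithmic in $1/\epsilon$. For finite datasets in worst-case order, we prove the same exponent even when subpolynomially many passes are allowed.**

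***Index Terms*— Memory lower bound, nonnegative matrix factorization (NMF), nonnegative rank, online NMF.**

## I. Introduction

Nonnegative matrix factorization (NMF) [1] represents nonnegative samples as additive combinations of a few nonnegative bases. Batch solvers keep all samples available, which is impossible on a long stream. This motivates online algorithms, whose storage should not grow with the number of samples.

Several such algorithms have been developed [2]–[6]. In particular, Guan *et al.* [2] update the bases by robust stochastic approximation and keep the storage constant by retaining a short buffer of samples. They identify the buffer length as a critical parameter and choose it empirically. The available analyses concern convergence of objective values or stationarity, and they leave two questions open: 1) can an algorithm with a small state match the global optimum at a polynomial rate, and 2) if not, how large must the state be? For principal component analysis and $k$-means, small summaries give relative-error guarantees [7], [8]. On noiseless data, these two problems only require storing $r$ independent or distinct samples.

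In this paper, we show that NMF behaves differently and that its memory is governed by the number of bases in the output. Let the data have an exact factorization with $r$ bases, allow $\rho r$ bases, and put $k=\lfloor\rho\rfloor$. We prove the following.

1) A cascaded buffer algorithm (CB-NMF) reaches expected cost $\epsilon$ with $1/\epsilon$ samples and $\epsilon^{-1/k}$ bits, up to factors polynomial in the dimension $m$ and $\log(1/\epsilon)$. With $kr+1$ bases, it comes within $\epsilon$ of the best rank-$r$ cost on every distribution in the nonnegative unit ball (Theorem 1).

2) For fixed $\rho$, the exponent $1/k$ is optimal among all one-pass learners with polynomially many samples, even on noiseless data (Theorem 2). Hence no learner with $O(r)$ bases and $\mathrm{poly}(m,\log n)$ bits has a global rate $\mathrm{poly}(m)\,n^{-\alpha}$ after $n$ samples, for any fixed $\alpha>0$.

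3) For $n$ samples in worst-case order, any finite approximation ratio requires passes times memory to be at least $n^{(1-\omega)/k}$, for every fixed $\omega>0$ and large $n$ (Theorem 3). For $\rho<2$ and few passes, this is nearly the size of the dataset.

The main tool embeds the hitting set problem into NMF. It nearly preserves approximation ratios, and its dimension does not depend on the number of constraints. Our results concern memory rather than running time. The lower bounds are asymptotic, with $m$ and $r$ growing polylogarithmically in $1/\epsilon$ or $n$.

## II. Cascaded Buffer NMF

Let $\mathrm P$ be a distribution on $\{\vec v\in\mathbb R_+^m:\|\vec v\|_2\le1\}$. For a nonnegative basis matrix $W$, define

$$\ell(\vec v,W)=\min_{\vec h\ge0}\tfrac12\|\vec v-W\vec h\|_2^2,\qquad f(W)=E_{\vec v\sim \mathrm P}\,\ell(\vec v,W).\tag{1}$$

Let $f_r^*$ be the infimum of $f$ over $\mathbb R_+^{m\times r}$, and let $f_n$ denote the average cost on a dataset of $n$ samples. A distribution or dataset is *$r$-exact* if it lies in a cone generated by $r$ nonnegative vectors. We write $[N]=\{1,\dots,N\}$.

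An *$(n,s,R)$-learner* reads $n$ independent samples from $\mathrm P$ and carries $s\ge1$ bits from each sample to the next. Its final state determines $\widehat W\in\mathbb R_+^{m\times R}$. The updates and the output may depend arbitrarily on the step number and on a random seed independent of the data. Neither the seed nor the computation within a step is charged.

### A. Algorithm

CB-NMF works in $k$ stages. Each stage fills a buffer with samples that the current bases represent poorly, factorizes it, and appends the result. Sampling in proportion to the residual is the adaptive sampling idea of Deshpande *et al.* [9].

Let $\tau=1/\lceil16m/\epsilon\rceil$, and let $\mathcal W$ be the set of $m\times r$ matrices with entries in $\{0,\tau,2\tau,\dots,1\}$. Set

$$\Delta=4m\ln|\mathcal W|,\qquad l=\left\lceil2\Delta\max\{2m,(2/\epsilon)^{1/k}\}\right\rceil,\qquad n_0=\lceil8\Delta/\epsilon\rceil.\tag{2}$$

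In stage $t$, the weight $\pi_t(\vec v)$ is the smallest multiple of $\tau$ that exceeds $\ell(\vec v,W^{t-1})$. It lies in $(0,1]$. Table I summarizes the procedure.

**TABLE I. Summary of the Algorithm**

| **Algorithm 1**: CB-NMF |
|---|
| **Input**: samples from $\mathrm P$, rank $r$, number of stages $k$, accuracy $\epsilon$ |
| **Output**: $W^k$ ($kr$ bases) and $W^+$ ($kr+1$ bases) |
| 1: Let $W^0$ have no columns |
| **For** $t=1$ to $k$ do |
| 2: Empty the buffer $\mathbf B$ |
| 3: Read $n_0$ samples. Round the entries of each down to multiples of $\tau$. If $\mathbf B$ holds fewer than $l$ samples, add the rounded $\vec v$ with probability $\pi_t(\vec v)$ |
| 4: Choose $U^t\in\mathcal W$ minimizing $\sum_{\vec v\in\mathbf B}\ell(\vec v,U)/\pi_t(\vec v)$ |
| 5: $W^t=[W^{t-1},U^t]$ |
| **End For** |
| 6: Draw $a\in[m]$ uniformly. Form $W^+$ by zeroing row $a$ of $W^k$ and appending the coordinate vector $\vec e_a$ |

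Statement 4 is batch NMF, over a grid, of the rescaled samples $\vec v/\sqrt{\pi_t(\vec v)}$. It can be solved by exhaustive search. Polynomial time is not claimed, and NMF is NP-hard in general [10].

### B. Convergence Analysis

We use a standard bound for finite classes. Here $\widehat E$ denotes the average over $j\ge1$ i.i.d. samples.

*Lemma 1:* For a finite class $\mathcal G$ of $[0,1]$-valued functions and $0<\eta\le1$,

$$E\max_{g\in\mathcal G}\big[Eg-(1+\eta)\widehat Eg\big]\le\frac{2\ln|\mathcal G|}{\eta j}.$$

*Proof:* Let $c=1-e^{-\eta}$. Convexity gives $e^{-\eta g}\le1-cg$, so $E\exp\{j(cEg-\eta\widehat Eg)\}\le1$. Summing over $g$ and using Jensen's inequality gives $E\max_g(cEg-\eta\widehat Eg)\le\ln|\mathcal G|/j$. Divide by $c\ge\eta/(1+\eta)$. ■

We may assume $kr<m$, since otherwise the identity matrix has zero cost.

*Theorem 1:* Let $k,r\ge1$, $kr<m$, and $0<\epsilon\le1/2$. For every $\mathrm P$, Algorithm 1 reads $O(km^2r\epsilon^{-1}\log(m/\epsilon))$ samples, retains

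$$O\big(m^3r\,(m+\epsilon^{-1/k})\log^2(m/\epsilon)\big)$$

bits, and satisfies

$$Ef(W^k)\le\frac m{m-1}f_r^*+\epsilon,\qquad Ef(W^+)\le f_r^*+\epsilon.\tag{3}$$

In particular, $Ef(W^k)\le\epsilon$ when $\mathrm P$ is $r$-exact.

*Proof:* The state holds at most $l+kr$ grid vectors, so the resource bounds follow from (2). We prove (3) in three steps: 1) controlling the rounding; 2) analyzing one stage; and 3) combining the stages.

*Step 1.* Let $\bar f$ be the expected cost of the rounded samples. Distance to a cone is 1-Lipschitz and is at most one on the unit ball. Hence $|\bar f-f|\le\tau m$.

The infimum $f_r^*$ may be taken over matrices with unit columns. For such a matrix, optimal coefficients obey $\|\vec h\|_2\le\|W\vec h\|_2\le1$, because the columns have nonnegative inner products and $W\vec h$ is a projection onto a cone (cf. [11]). Rounding $W$ into $\mathcal W$ therefore raises each cost by at most $\tau\sqrt{mr}$. Thus a minimizer $U^*$ of $\bar f$ on $\mathcal W$ satisfies

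$$\bar f(U^*)\le f_r^*+2\tau m.\tag{4}$$

*Step 2.* Put $F_t=\bar f(W^t)$, $\eta=1/(2m)$, and $\lambda=2\Delta/l$. Condition on $W^{t-1}$ and let $Z=E\pi_t(\vec v)\le F_{t-1}+\tau$. The buffer size $j$ is the minimum of $l$ and a binomial variable with parameters $n_0,Z$. Consequently,

$$E\frac1{j+1}\le\frac1l+\frac1{n_0Z}.\tag{5}$$

Given $j$, the buffer is i.i.d. from the distribution $\widetilde{\mathrm P}$ with density $\pi_t/Z$ relative to the rounded distribution. Define $g_U=\min\{1,\ell(\cdot,U)/\pi_t\}$. The cone of $W^t$ contains those of $W^{t-1}$ and $U^t$, so $F_t\le Z\,E_{\widetilde{\mathrm P}}\,g_{U^t}$.

For $j\ge1$, Statement 4 gives $\widehat Eg_{U^t}\le\widehat E[\ell(\cdot,U^*)/\pi_t]$, and the right side has mean $\bar f(U^*)/Z$. By Lemma 1,

$$E[F_t\mid W^{t-1},j]\le(1+\eta)\bar f(U^*)+\frac{2\Delta Z}{j+1}.$$

This also holds for $j=0$, because $F_t\le Z$. By (2) and (5),

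$$EF_t\le(1+\eta)\bar f(U^*)+\lambda(EF_{t-1}+\tau)+\epsilon/4.\tag{6}$$

*Step 3.* We have $F_0\le1/2$, $\lambda\le\eta\le1/4$, and $\lambda^k\le\epsilon/2$. Also, $(1+\eta)/(1-\eta)\le m/(m-1)\le2$. Iterating (6) and using Step 1 yields

$$Ef(W^k)\le\frac m{m-1}f_r^*+6\tau m+\frac{7\epsilon}{12}\le\frac m{m-1}f_r^*+\epsilon.$$

Finally, keep the optimal coefficients for $W^k$ and give $\vec e_a$ the coefficient $v_a$. The residual for $W^+$ is then the old residual with coordinate $a$ removed. Averaging over $a$ gives $Ef(W^+)\le(1-1/m)Ef(W^k)$. ■

### C. Finite-Dataset Extension

On a dataset in arbitrary order, each stage can use one pass. Each of the $l$ buffer slots independently takes the current sample with probability equal to its weight divided by the total weight read so far. The final buffer is i.i.d. from $\widetilde{\mathrm P}$, where $\mathrm P$ is the empirical distribution. Thus (3) holds for $f_n$ after $k$ passes, with $O(\log(n/\tau))$ additional bits.

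## III. Memory Lower Bounds

This section shows that the exponent $1/k$ cannot be improved for any fixed $\rho<k+1$. The main difficulty is that the learner may output arbitrary nonnegative bases, including vectors outside the span of the data.

### A. Embedding Hitting Set Into NMF

*Lemma 2:* Let $\mathcal U$ be a set of size $u\ge2$. There are integers $r_0,m$ with $2ur_0\le m\le(2u)^{21}$, and vectors $\vec v_{\iota,C}\in\{0,m^{-1/2}\}^m$ for $\iota\in[m]$ and $C\subseteq\mathcal U$, with the following properties.

1) For each $X\subseteq\mathcal U$, one cone with $(|X|+1)r_0$ nonnegative generators contains every $\vec v_{\iota,C}$ with $C\cap X\ne\varnothing$.

2) Let $W\in\mathbb R_+^{m\times R}$, $1\le R\le m$, and $0<K\le u$. For at least a fraction $1-(1+1/u)R/(Kr_0)$ of the indices $\iota$, there is $Y_\iota\subseteq\mathcal U$ with $|Y_\iota|\le K$ such that

$$C\cap Y_\iota=\varnothing\quad\Longrightarrow\quad\ell(\vec v_{\iota,C},W)\ge\frac1{72m^5}.\tag{7}$$

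*Proof:* We proceed in four steps: 1) constructing the vectors; 2) building a cone from $X$; 3) reducing an arbitrary $W$ to a family of supports; and 4) extracting $Y_\iota$.

*Step 1.* Choose a prime $q\in[2u^3,4u^3]$ and regard $\mathcal U$ as a set of slopes in the plane $\mathbb F_q^2$. Let $d$ be the least integer with $(4/3)^d\ge2q$. Put

$$\Omega=\mathbb Z_4^d,\qquad r_0=q4^d,\qquad m=q^24^d.$$

Since $4<(4/3)^5$, we have $4^d\le4(2q)^5$, which gives the bounds on $m$.

For $j\in\Omega$, let $\vec p_j\in\{0,1\}^\Omega$ be the indicator of $\prod_{i=1}^d\{j_i,j_i+1\}$. Then

$$\vec p_j(j)=1,\qquad \vec p_j(j')\,\vec p_{j'}(j)=0\quad(j\ne j'),\tag{8}$$

because $j_i'=j_i+1$ and $j_i=j_i'+1$ cannot both hold modulo four. This is the classical tensor-power fooling set (cf. [12]).

Index the $m$ coordinates by $\iota=(a,j)\in\mathbb F_q^2\times\Omega$, so that each point $a$ owns a block of $4^d$ coordinates. The star $\mathrm{St}(a,C)$ consists of $a$ and all lines through $a$ with slopes in $C$. Define a binary vector $\vec b_{a,j,C}$ whose block at $a'$ is

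$$\begin{cases}\vec p_j,&a'=a,\\ \vec1,&a'\in\mathrm{St}(a,C)\setminus\{a\},\\ \vec0,&\text{otherwise}.\end{cases}$$

Set $\vec v_{\iota,C}=\vec b_{a,j,C}/\sqrt m$.

*Step 2.* On $\mathbb Z_4$, let $\chi_c$ equal $1$ on $\{c,c+1\}$ and $-1$ elsewhere, so that $\chi_{c+2}=-\chi_c$. Expanding $\vec p_j=\bigotimes_i(1+\chi_{j_i})/2$ shows that $\vec p_j$ is an average of vectors $\pm\chi$ with $\chi\in\{1,\chi_0,\chi_1\}^{\otimes d}$. Hence the cone of the $2\cdot3^d$ nonnegative vectors $\vec1\pm\chi$ contains $\vec1$ and every $\vec1-\vec p_j$. Place these generators in each block separately. Their total number is $2q^23^d\le r_0$.

For each line with slope in $X$ and each $j\in\Omega$, add the vector that equals $\vec p_j$ on the blocks of that line and vanishes elsewhere. There are $|X|r_0$ such vectors. If $C$ meets $X$, subtract from $\vec b_{a,j,C}$ the generator given by $j$ and a line through $a$ with slope in $C\cap X$. Each remaining block is $\vec0$, $\vec1$, or $\vec1-\vec p_j$. This proves property 1).

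*Step 3.* Define the *core* of a nonzero column $\vec w$ of $W$ by

$$T_w=\{\iota:w_\iota\ge\|\vec w\|_\infty/(3R)\}.$$

Suppose that $\vec b$ is binary, $b_\iota=1$, and $\|\vec b-W\vec h\|_\infty<1/(6R^2)$ for some $\vec h\ge0$. Some column has $h_ww_\iota\ge1/(2R)$. Nonnegativity gives $h_w\|\vec w\|_\infty\le3/2$, so $\iota\in T_w$. For each $\iota'\in T_w$,

$$(W\vec h)_{\iota'}\ge h_w\|\vec w\|_\infty/(3R)\ge1/(6R^2),$$

which forces $b_{\iota'}=1$. Therefore,

$$\iota\in T_w\subseteq\operatorname{supp}\vec b.\tag{9}$$

If $b_\iota=1$ and no column satisfies (9), it follows that $\ell(\vec b/\sqrt m,W)\ge1/(72mR^4)\ge1/(72m^5)$.

*Step 4.* Say that a column *serves* $\iota=(a,j)$ if it satisfies (9) for $\vec b_{a,j,\mathcal U}$. By (8), a column serves at most one index in each block.

Suppose that it serves indices in two blocks $a\ne a'$. All blocks meeting its core then lie in $\mathrm{St}(a,\mathcal U)\cap\mathrm{St}(a',\mathcal U)$. This intersection has at most $q$ points on the line through $a$ and $a'$. Each of its other points is determined by its two slopes from $a$ and $a'$. Thus every column serves at most $q+u^2$ indices.

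Discard the indices served by more than $K$ columns. Also discard those served by a column whose core lies in a single block. The discarded fraction is at most

$$\frac1m\left(\frac{R(q+u^2)}K+R\right)=\frac R{Kr_0}\left(1+\frac{u^2+K}q\right)\le\frac R{Kr_0}\left(1+\frac1u\right).$$

Let $\iota=(a,j)$ be a remaining index. For each column serving it, choose a block $a'\ne a$ that meets the core, and put the slope from $a$ to $a'$ into $Y_\iota$. Then $Y_\iota\subseteq\mathcal U$ and $|Y_\iota|\le K$. Any column satisfying (9) for $\vec b_{a,j,C}$ serves $\iota$, and its chosen slope lies in $C$. When $C\cap Y_\iota=\varnothing$, no such column exists, and Step 3 gives (7). ■

We apply Lemma 2 to a universe divided into groups. Fix $\rho\ge1$, put $k=\lfloor\rho\rfloor$, and take integers $L\ge3$ and $A\ge k+1$. Set

$$\zeta=\frac{k+1-\rho}{4(k+1)},\qquad D=\lceil L/\zeta\rceil,\qquad\mathcal U=[D]\times[A],\qquad r=(D+1)r_0.\tag{10}$$

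There are $D$ groups, each with $A$ symbols. A word $x\in[A]^D$ defines $X_x=\{(g,x_g):g\in[D]\}$. By property 1), the vectors whose set $C$ meets $X_x$ form an $r$-exact family. Also, $(k+1)r\le2ur_0\le m$. The next lemma is the source of the floor in the exponent.

*Lemma 3:* Let $W\ge0$ have $R\le\rho r$ columns. For at least a fraction $\zeta$ of the indices $\iota$, there is a set $Y_\iota$ satisfying (7) such that at least $2\zeta D$ groups each contain at most $k$ of its elements. We call these groups *light*.

*Proof:* Take $K=(1-2\zeta)(k+1)D\le u$. Since $\rho=(1-4\zeta)(k+1)$ and $3/D\le\zeta$,

$$\left(1+\frac1u\right)\frac R{Kr_0}\le\left(1+\frac1D\right)^2\frac{1-4\zeta}{1-2\zeta}\le(1+\zeta)(1-2\zeta)\le1-\zeta.$$

A set of size at most $K$ has more than $k$ elements in at most $(1-2\zeta)D$ groups. ■

### B. Hiding a Rare Event From a Small Memory

Let $\nu$ be a distribution on a finite set $\mathcal Z$. For each $x$ in a finite set $\mathcal X$, let $\mathcal E_x\subseteq\mathcal Z$ have probability $\theta\le1/2$. Let $\nu_x$ be $\nu$ conditioned on avoiding $\mathcal E_x$. Its density at $z$ is $1+\psi_z(x)$, where

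$$\psi_z(x)=\frac{\theta-\mathbf 1[z\in\mathcal E_x]}{1-\theta}.$$

Put $\Gamma(x,x')=E_{z\sim\nu}\psi_z(x)\psi_z(x')$, and let $\gamma$ be the average of $|\Gamma|$ over $\mathcal X^2$. The proof below uses the two truncations, by norm and by largest value, that originate in [13], [14].

*Lemma 4:* Consider a deterministic algorithm that reads $n$ elements of $\mathcal Z$ with $s\ge1$ bits of memory. Suppose that each final state specifies a function $\varphi:\mathcal Z\to[0,1]$ with $E_\nu\varphi\ge\epsilon_0>0$. Assume

$$s\le\frac1{64\theta},\qquad\gamma\le\min\{(8n)^{-20},(\epsilon_0/16)^4\}.\tag{11}$$

If $x$ is uniform and the stream is i.i.d. from $\nu_x$, then $E_{\nu_x}\varphi\ge\epsilon_0/2$ with probability at least $1/2$.

*Proof:* We use three steps: 1) truncating the likelihood ratio of the state; 2) bounding its norm; and 3) showing that truncation loses little mass.

Inner products and norms are those of $L^2(\mathcal X)$ with the uniform probability measure. Unless stated otherwise, expectations refer to a stream $z_1,\dots,z_n$ drawn from $\nu$, with states $S_1,\dots,S_n$. Put $\sigma=\gamma^{1/4}$. Since $|\Gamma|\le1$, the Cauchy–Schwarz inequality gives

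$$E_z\langle g,\psi_z\rangle^2=E_{x,x'}\,g(x)g(x')\Gamma(x,x')\le\sigma^2\|g\|^2.\tag{12}$$

*Step 1.* Let $\Lambda_t(x)$ be the likelihood ratio of $S_t$ under $\nu_x$ relative to $\nu$. Then $\Lambda_0=1$ and $\Lambda_t=E[\Lambda_{t-1}(1+\psi_{z_t})\mid S_t]$. Define $G_0=1$ and

$$\widetilde G_t=E[G_{t-1}(1+\psi_{z_t})\mid S_t],\qquad G_t=\min\{\widetilde G_t,8n\}\,\mathbf 1[\|\widetilde G_t\|\le2].$$

By induction, $0\le G_t\le\min\{\Lambda_t,8n\}$, $\|G_t\|\le2$, and $\|\widetilde G_t\|\le4$.

Let $\xi_i=G_{i-1}\psi_{z_i}$ and $H_t=E[\sum_{i\le t}\xi_i\mid S_t]$, with $H_0=0$. The sample $z_t$ is independent of the past, and $S_t$ is a function of $(S_{t-1},z_t)$. Hence $H_t=E[H_{t-1}+\xi_t\mid S_t]$. Another induction gives the pointwise bound

$$0\le\widetilde G_t\le1+H_t.\tag{13}$$

*Step 2.* Put $\delta=1/(32n^2)$ and $p_0=2^{-12}n^{-4}$. If $g$ is determined by $z_1,\dots,z_{i-1}$ and $\|g\|\le16n$, then (11), (12), and Chebyshev's inequality give

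$$\Pr\big(|\langle g,\psi_{z_i}\rangle|>\delta\mid z_1,\dots,z_{i-1}\big)\le2^{18}n^6\sigma^2\le p_0.\tag{14}$$

Let $\beta=\theta/(1-\theta)\le1/(32s)$. The function $\psi_z$ takes only the values $-1$ and $\beta$, so $\psi_z^2=\beta-(1-\beta)\psi_z$. Apply (14) to $g=G_{i-1}^2$ and to $g=G_{i-1}\xi_{i'}$ for $i'<i$. Except with probability $n^2p_0$, we obtain simultaneously

$$\|\xi_i\|^2\le4\beta+\delta,\qquad|\langle\xi_i,\xi_{i'}\rangle|\le\delta\quad(i\ne i').\tag{15}$$

Fix $t$. For each possible value $S$ of $S_t$, let $g_S$ be the corresponding value of $H_t/\|H_t\|$, or zero if $H_t=0$. These are at most $2^s$ deterministic vectors. Let

$$I_S=\{i\le t:|\langle\xi_i,g_S\rangle|>\delta\}.$$

Applying (14) successively with $g=G_{i-1}g_S$ gives $\Pr(|I_S|>s)\le(np_0)^{s+1}$. Thus all the sets $I_S$ have size at most $s$, except with probability $2^s(np_0)^{s+1}\le np_0$.

Let $\mathcal B$ be the union of the two exceptional events, so that $\Pr(\mathcal B)\le2n^2p_0$. Outside $\mathcal B$, (15) gives, for every $S$,

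$$\sum_{i\le t}\langle\xi_i,g_S\rangle\le n\delta+\Big\|\sum_{i\in I_S}\xi_i\Big\|\le\frac1{32}+\sqrt{4\beta s+n^2\delta}<\frac12.$$

The left side is always at most $2n$. Taking $S=S_t$ and conditioning on $S_t$ yields $\|H_t\|\le1/2+2n\Pr(\mathcal B\mid S_t)$. By (13) and Markov's inequality,

$$\Pr(\|\widetilde G_t\|>2)\le\Pr(\|H_t\|>1)\le8n^3p_0=\frac1{512n}.\tag{16}$$

*Step 3.* Since $E_z\psi_z=0$, we have $E\langle\widetilde G_t,1\rangle=E\langle G_{t-1},1\rangle$. When $\|\widetilde G_t\|\le2$, the cap removes mass at most $1/(8n)$, because $(y-8n)_+\le y^2/(32n)$. By (16), the norm truncation removes expected mass at most $4/(512n)$. Summing over $t$ gives $E\langle G_n,1\rangle\ge3/4$.

For a fixed final state, duality in (12) gives $\|E_z\varphi(z)\psi_z\|\le\sigma$. Hence $J=\{x:E_{\nu_x}\varphi<\epsilon_0/2\}$ satisfies $\|\mathbf 1_J\|\le2\sigma/\epsilon_0\le1/8$. The probability in the statement equals

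$$E\langle\Lambda_n,1-\mathbf 1_J\rangle\ge E\langle G_n,1-\mathbf 1_J\rangle\ge\frac34-\frac28=\frac12.\qquad\blacksquare$$

### C. Independent Samples

*Proposition 1:* Use the parameters in (10). Let $Q\ge L$ be prime, let $1\le\kappa<L$ be an integer, and put

$$\epsilon_0=\frac{\zeta^{L+1}Q^{-kL}}{72m^5}.$$

Assume that

$$s\le Q^{L-\kappa}/64,\qquad(L/A)^\kappa\le\min\{(8n)^{-20},(\epsilon_0/16)^4\}.\tag{17}$$

For every $(n,s,R)$-learner with $R\le\rho r$, there is an $r$-exact distribution on $\{0,m^{-1/2}\}^m$ for which $f(\widehat W)\ge\epsilon_0/2$ with probability at least $1/2$.

*Proof:* Draw $z\sim\nu$ by choosing, uniformly and independently, an index $\iota\in[m]$, an ordered tuple of distinct groups $(g_1,\dots,g_L)$, and labels $y_{i,c}\in\mathbb F_Q$ for $i\in[L]$ and $c\in[A]$. The associated sample is

$$\vec v(z)=\vec v_{\iota,C},\qquad C=\{(g_i,c):y_{i,c}\ne0\}.$$

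Fix any $W$ with at most $\rho r$ columns. With probability at least $\zeta$, Lemma 3 applies to $\iota$. All $L$ groups are then light with probability at least $((2\zeta D-L)/D)^L\ge\zeta^L$. They contain at most $kL$ elements of $Y_\iota$, whose labels all vanish with probability at least $Q^{-kL}$. By (7),

$$E_\nu\,\ell(\vec v(z),W)\ge\epsilon_0.\tag{18}$$

Let $\mathcal C\subseteq\mathbb F_Q^L$ consist of the evaluations of polynomials of degree less than $\kappa$ at $L$ distinct points. For $x\in[A]^D$, define

$$y_x=(y_{i,x_{g_i}})_{i\le L},\qquad\mathcal E_x=\{z:y_x\in\mathcal C\}.$$

Then $\theta=Q^{\kappa-L}$. Outside $\mathcal E_x$ we have $y_x\ne0$, so $C$ meets $X_x$. Therefore $\vec v(z)$ is $r$-exact under $\nu_x$.

To bound $\gamma$, condition on the groups and suppose that $x,x'$ agree on at most $\kappa$ of them. Any $\kappa$ coordinates of a uniform word of $\mathcal C$ are uniform. Given the shared labels, $\mathcal E_x$ and $\mathcal E_{x'}$ therefore still have probability $\theta$, and they depend on disjoint remaining labels. Such tuples of groups contribute zero to $\Gamma(x,x')$, and every other tuple contributes at most one in absolute value. Averaging over $x,x'$ gives

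$$\gamma\le\binom L\kappa A^{-\kappa}\le(L/A)^\kappa.$$

For each value of the learner's seed, apply Lemma 4 with $\varphi(z)=\ell(\vec v(z),\widehat W)$. Its hypotheses follow from (17) and (18). Average over the seed and select a worst $x$. ■

*Theorem 2:* Fix $\rho\ge1$, $0<\omega<1$, and $c\ge1$, and let $k=\lfloor\rho\rfloor$. There is a constant $C_0$ such that, for all sufficiently small $\epsilon$, there are $r<m\le(\ln(1/\epsilon))^{C_0}$ with the following property. For every $(n,s,R)$-learner with

$$n\le\epsilon^{-c},\qquad s\le\epsilon^{-(1-\omega)/k},\qquad R\le\rho r,$$

some $r$-exact distribution on $\{0,m^{-1/2}\}^m$ gives $f(\widehat W)\ge3\epsilon$ with probability at least $1/2$. In particular, $Ef(\widehat W)>\epsilon$.

*Proof:* Let $T=\ln(1/\epsilon)$, choose a prime $Q\in[T,2T]$, and set

$$L=\left\lfloor\frac{(1-\omega/4)T}{k\ln Q}\right\rfloor,\qquad\kappa=\lceil\omega L/4\rceil,\qquad A=LQ^{\lceil200ck/\omega\rceil}.$$

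These parameters are admissible for small $\epsilon$, and $m\le(2DA)^{21}=T^{O(1)}$. Since $L=o(T)$, we have $\zeta^{L+1}=\epsilon^{o(1)}$. Consequently,

$$\epsilon_0=\epsilon^{1-\omega/4+o(1)},\qquad Q^{L-\kappa}=\epsilon^{-(1-\omega/4)^2/k+o(1)},$$

$$(L/A)^\kappa\le Q^{-50ckL}\le\epsilon^{30c}.$$

Because $(1-\omega/4)^2>1-\omega$, condition (17) holds for small $\epsilon$, and $\epsilon_0/2\ge3\epsilon$. Proposition 1 completes the proof. ■

In Theorem 2, every polynomial in $m$ and $\log(1/\epsilon)$ is $\epsilon^{-o(1)}$. Theorems 1 and 2 thus identify the memory exponent as $1/\lfloor\rho\rfloor$.

Theorem 2 also excludes a global rate $\mathrm{poly}(m)\,n^{-\alpha}$ with $O(r)$ bases and $\mathrm{poly}(m,\log n)$ bits. Such a learner would reach cost $\epsilon$ on these instances with $\epsilon^{-O(1)}$ samples and $\epsilon^{-o(1)}$ bits. The next result shows how many bases restore a small memory.

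*Corollary 1:* For $m\ge2$, $0<\epsilon\le1/2$, and every $\mathrm P$, expected cost $f_r^*+\epsilon$ is attainable with $\mathrm{poly}(m,\log(1/\epsilon))$ bits, $\mathrm{poly}(m,1/\epsilon)$ samples, and $r\lceil\ln(1/\epsilon)/\ln m\rceil+1$ bases.

Conversely, fix integers $c,k\ge1$. There are infinitely many triples $(m,r,\epsilon)$ with $\ln(1/\epsilon)/\ln m\le800ck$ at which every learner with at most $kr$ bases, $(m\ln(1/\epsilon))^c$ bits, and $(m/\epsilon)^c$ samples has $Ef(\widehat W)>\epsilon$ on some $r$-exact distribution.

*Proof:* The first claim is Theorem 1 with $\epsilon^{-1/k}\le m$. For the second, take

$$\rho=k,\quad b=200c,\quad\kappa=b^2k,\quad L=2\kappa,\quad A=LQ^{bk},\quad\epsilon=Q^{-4k\kappa},$$

and let the prime $Q$ grow. Then $Q^{bk}\le m=O(Q^{21bk})$, which gives the stated ratio and, eventually, $m\le1/\epsilon$. Also, $\epsilon_0=\Omega(Q^{-2k\kappa-105bk})$, so $\epsilon_0/\epsilon\to\infty$. Finally, $s=O(Q^{22bkc})=o(Q^\kappa)$, $n\le\epsilon^{-2c}$, and $(L/A)^\kappa=\epsilon^{50c}$. Hence (17) holds and Proposition 1 applies. ■

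### D. Multiple Passes

We now let the learner make $p$ passes over a dataset in worst-case order. We use the following result of Bar-Yossef *et al.* [15]. Fix $M\ge2$, and let $M$ players hold subsets of $[N]$. The subsets are promised either to be pairwise disjoint, or to share one common element and be otherwise disjoint. Any randomized blackboard protocol that distinguishes the two cases with error at most $1/3$ writes $\Omega(N)$ bits, even with shared randomness.

*Theorem 3:* Fix $\rho\ge1$ and $0<\omega<1$, and let $k=\lfloor\rho\rfloor$. For all sufficiently large $n$, there are $r<m\le(\ln n)^{42}$ with the following property. Suppose that a $p$-pass algorithm with $s$ bits outputs at most $\rho r$ bases and, on every ordered $r$-exact dataset of $n$ samples in the unit ball, achieves $f_n(\widehat W)\le n^{-1-\omega}$ with probability at least $2/3$. Then

$$ps\ge n^{(1-\omega)/k}.$$

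In particular, this holds if the algorithm achieves any finite approximation ratio to the best rank-$r$ cost with probability at least $2/3$.

*Proof:* Use (10) with $A=L$, and let $M=\lceil2(k+1)/\omega\rceil$. A *box* consists of $L$ groups and a list of $k$ symbols in each. A word lies in the box if its symbols in these groups belong to the lists. The number of boxes is

$$N_{\rm box}=\binom DL\binom Lk^L=L^{(k+o(1))L}.$$

Choose the largest $L$ with $MmN_{\rm box}\le n$. Then $n=L^{(k+o(1))L}$ and $L=o(\ln n)$, so $m\le(2DL)^{21}\le(\ln n)^{42}$.

Draw $N=\lfloor L^{(1-\omega/2)L}\rfloor$ independent uniform words from $[A]^D$. The probability that some box contains $M$ of them is at most

$$N_{\rm box}\big(N(k/L)^L\big)^M=L^{(k-M\omega/2+o(1))L}<1.$$

Fix words for which this does not occur, and index them by $[N]$.

For a box $B$, let $C_B\subseteq\mathcal U$ consist of the unlisted symbols of its $L$ groups. Then $C_B$ meets $X_x$ exactly when $x$ is outside $B$. Each player forms a segment of the dataset as follows. For each box containing none of the words indexed by the player's subset, the player contributes the $m$ samples $\vec v_{\iota,C_B}$. For every other box, the player contributes $m$ zero vectors. The last player pads the dataset to length $n$ with zero vectors.

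If the subsets share an index, its word lies outside every contributed box. The dataset is then $r$-exact. With probability at least $2/3$, every sample has cost at most $n^{-\omega}<1/(72m^5)$ under $\widehat W$.

If the subsets are pairwise disjoint, every box is contributed by some player, since it contains fewer than $M$ words. For any output $\widehat W$, Lemma 3 gives an index $\iota$ with at least $L$ light groups. Choose a box on these groups whose lists contain all their symbols from $Y_\iota$. Then $C_B\cap Y_\iota=\varnothing$, so some sample has cost at least $1/(72m^5)$.

The players simulate the algorithm by writing its state after each segment. Each then computes $\widehat W$ and reports whether all of that player's samples have cost below $1/(72m^5)$. This distinguishes the two cases with $M(ps+1)$ bits. Hence $ps=\Omega(N)$, and $N=n^{(1-\omega/2)/k+o(1)}$ gives the claim. ■

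Conversely, Section II-C and Markov's inequality achieve cost $n^{-1-\omega}$ with $kr$ bases, $k$ passes, and $\mathrm{poly}(m,\log n)\,n^{(1+\omega)/k}$ bits. The two exponents meet as $\omega\to0$, even if $n^{o(1)}$ passes are permitted.

## IV. Related Works

This section compares our results with the closest earlier work.

### A. Online NMF

Guan *et al.* [2] analyze the convergence of objective values and use buffers of at most 20 samples in their experiments. Mairal *et al.* [3] and Bucak and Gunsel [4] retain aggregate matrices instead. Stationarity guarantees were later developed for general divergences [5] and Markovian data [6]. With polylogarithmic precision, all these states have $\mathrm{poly}(m,\log n)$ bits. Theorem 2 is consistent with their local guarantees. It shows that no change of update rule can give them a polynomial global rate with $O(r)$ bases.

### B. Sketching and Compressed NMF

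Benson *et al.* [16] factorize near-separable matrices in one pass, and Chaudhry and Rebrova [17] study NMF from compressed measurements. Theorem 3 shows that general NMF has no streaming summary comparable to those of [7], [8]. The geometric decrease in Theorem 1 parallels adaptive sampling for subspace approximation [9]. Our main contribution is that, for NMF, the resulting tradeoff is optimal.

### C. Memory–Sample Lower Bounds

Raz [18] proved that parity learning needs quadratic memory or exponentially many samples. General methods followed in [13], [14], and Dagan and Shamir [19] treated correlation detection. For noisy parities, Garg *et al.* [20] obtained a memory bound inversely proportional to the bias. The optimal inverse-square dependence was proved recently in [21]; see also [22]. Lemma 4 is a counterpart of these bounds for conditioning on a rare event, and we claim no priority for that type of bound. Hiding a planted assignment by matching low-order marginals is familiar from planted constraint satisfaction [23].

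### D. Covering Problems and Nonnegative Rank

A power $1/\alpha$ of the number of elements governs the space of $\alpha$-approximate multipass set cover [24], [25]. There the candidate sets are streamed, whereas here the constraints are streamed and the output is an arbitrary cone. Lemma 2 uses the known gap between fooling sets and rank [12]. Its all-one blocks act as unspecified entries, a device related to Shitov's reductions for nonnegative rank [26]. Combining these with stars in a finite plane is what preserves the approximation ratio.

## V. Conclusion

This paper determined the memory exponent of online NMF. For exactly factorizable streams, polynomially many samples, and $\rho r$ bases with $\rho$ fixed, the exponent is $1/\lfloor\rho\rfloor$. A cascade of buffers attains it, and one additional basis vector extends the guarantee to noisy data. In worst-case order, subpolynomially many passes do not lower it. We have not determined the best polynomial dependence on $m$, the tradeoff in fixed dimension, or the memory needed for purely additive error on noisy data with exactly $kr$ bases.
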